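# Slow Convergence of Information Markets with Noisy Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the information market of Feigenbaum, Fortnow, Pennock and Sami, $n$ Bayesian traders each hold one bit and trade a security that pays a Boolean function $f$ of the bits. With exact prices, the market computes $f$ under every prior if and only if $f$ is a threshold function, and it needs at most $n$ rounds. Those authors asked what can be computed when prices are noisy. We answer this for Gaussian noise of any positive variance. The functions computed under every prior are still the threshold functions. However, for each one that depends on two or more bits, the worst-case mean square error after $k$ rounds is of order $k^{-1/2}$. The worst-case number of rounds needed for a fixed accuracy rises from $n$ to $n^{\Theta(n)}$. Moreover, exact prices compute every function under almost every prior, whereas noisy prices fail on an open set of priors for almost every function. Finally, re-weighing the prior used by the traders gives exponential convergence for all threshold functions.

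## I. Introduction and Problem Formulation

Prediction markets rest on the idea that a price can pool information held by many traders. Formal versions of this idea appear in work on repeated announcements of beliefs [7], [10] and on trading under asymmetric information [5], [12]. Feigenbaum, Fortnow, Pennock and Sami [6] treated the market as a distributed computation. They proved that it computes exactly the weighted threshold functions, within $n$ rounds, and that the carry bit of a sum can require $n/2$ rounds.

Among their open questions, they note that real prices have limited precision and are moved by influences outside the model. They ask which aggregates can still be computed with noisy prices. Their round bound counts dimensions, since each exact price confines the bits to a hyperplane. A price with Gaussian noise never excludes any state, so that argument is unavailable.

We answer the question using the mechanism found by Krishnamurthy and Rojas [9] for cascades of Kalman filters, which builds on Vives [14]. A posterior mean responds to new information with a gain that shrinks as the public belief sharpens. Each noisy report of a posterior mean therefore squares an already weak signal, and the public precision obeys a high-order Riccati recursion. Re-weighing the prior restores the gain. We carry both steps over to arbitrary priors on the cube, with Hellinger distance in place of precision.

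The closest result on markets is due to Ostrovsky [12]. For strategic traders, including in a model with noise traders, he shows that information about *separable* securities is aggregated in the limit. The qualitative parts of Theorems 1 and 2 below are the counterpart of his theorem in the market of [6]. We know of no earlier convergence rate or lower bound for that market with noisy prices. Chen, Mullen and Chu [2] add uncertainty to the traders' information but keep prices exact. Aaronson [1] allows noisy messages, but bounds the time to agreement, which need not mean accuracy. The extensions [3], [4] of [9] concern linear estimation.

### A. Problem Formulation

The state $x\in\{0,1\}^n$ is drawn from a common prior $P$, and trader $i$ observes $x_i$. The security pays $f(x)\in\{0,1\}$, where $f$ is not constant. Let $\mu_k$ be the law of $x$ given the prices $p_1,\dots,p_k$, and put
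$$\pi_k=\mu_k(f=1),\qquad u_k=\pi_k(1-\pi_k).$$
We assume $0<\pi_0<1$, since otherwise there is nothing to learn. As in [6], each trader truthfully bids her expected payoff and the market averages the bids. The next price is
$$p_{k+1}=Y^{(1)}+w^{(1)},\qquad Y^{(1)}=\frac1n\sum_{i=1}^n\mu_k(f=1\mid x_i). \tag{1}$$
All noise terms are independent $\mathcal N(0,\sigma^2)$ variables, drawn afresh in each round. The model of [6] has $\sigma=0$. We fix $\sigma>0$ and write $\beta=1+4\sigma^2$.

Market (1) has two stages, the traders and the public. At little extra cost we allow $m\ge2$ stages, as in [9], by passing the average bid through $m-2$ brokers who are new in each round. For $1\le j\le m-2$, broker $j$ knows $\mu_k$, observes $Y^{(j)}+w^{(j)}$, and reports her posterior probability $Y^{(j+1)}$ that $f=1$. The price is then $Y^{(m-1)}+w^{(m-1)}$. The question of [6] is the case $m=2$.

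The error after $k$ rounds and its worst case are
$$e_k(P)=\mathbb E(f-\pi_k)^2=\mathbb E u_k,\qquad e_k^*=\sup_P e_k(P).$$
Since $\pi_k$ is a martingale, $u_k$ is a supermartingale and $e_k$ is nonincreasing. The market *computes $f$ under $P$* if $e_k(P)\to0$, or equivalently if $\pi_k\to f$ almost surely.

The *margin* $\gamma$ of $f$ is the Euclidean distance between the convex hulls of $f^{-1}(0)$ and $f^{-1}(1)$. It is positive exactly when $f$ is a *threshold function*, that is, $f(x)=1\{a\cdot x\ge a_0\}$ for some real $a,a_0$.

Theorem 1 identifies the computable functions and their rate, and Theorem 2 extends the upper bound to real-valued securities. Theorem 3 gives the dependence on $n$, Theorem 4 treats generic priors, and Theorem 5 analyzes re-weighing. The letters $c,C$ denote positive constants that may change from line to line.

## II. Analysis

We first measure how much one round reveals, for two stages and then for three. We then treat general $m$. Within a round we drop the index $k$ and write $\mathbb E_b$ for expectation given $f=b$ and the past prices. The role of the Kalman gain is played by
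$$D_j=\mathbb E_1Y^{(j)}-\mathbb E_0Y^{(j)}.$$

### Two stages

Under $\mu$, let $\bar x_i$ and $v_i$ be the mean and variance of $x_i$. Put $\Delta=\mathbb E_1x-\mathbb E_0x$ and $\rho_i=\operatorname{Cov}(f,x_i)=u\Delta_i$. Every function of one bit is affine, so
$$Y^{(1)}=\pi+\frac1n\sum_i\frac{\rho_i}{v_i}(x_i-\bar x_i). \tag{2}$$
Terms with $v_i=0$ have $\Delta_i=0$ and are omitted. The point $\mathbb E_bx$ lies in the convex hull of $f^{-1}(b)$, so $\|\Delta\|_2\ge\gamma$. Since $v_i\le1/4$,
$$D_1=\frac un\sum_i\frac{\Delta_i^2}{v_i}\ge\frac{4\gamma^2}{n}\,u. \tag{3}$$
For every $m$, Theorem 6(a) of Appendix 1 gives
$$\mathbb E\big[\sqrt{u_{k+1}}\mid p_1,\dots,p_k\big]\le\sqrt{u_k}\,\Big(1-\frac{D_{m-1}^2}{2\beta}\Big). \tag{4}$$
For $m=2$, the guaranteed relative progress in one round is thus of order $u^2$.

### Three stages

Theorem 6(a) also describes a broker:
$$D_{j+1}\ge uD_j^2/\beta. \tag{5}$$
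With one broker, the guaranteed gain is of order $u^3$, and the progress in (4) is of order $u^6$.

### $m$ stages

By (5), the quantity $uD_{j+1}/\beta$ is at least the square of $uD_j/\beta$. Starting from (3), we obtain
$$\frac{D_{m-1}^2}{2\beta}\ge\kappa u^N,\qquad N=2^m-2,\qquad \kappa=\frac\beta2\Big(\frac{4\gamma^2}{n\beta}\Big)^{2^{m-1}}. \tag{6}$$
Heuristically, each round adds about $u^N$ to $\log(1/u)$, so $u^{-N}$ should grow linearly in $k$. The next theorem proves that the resulting rate is correct.

**Theorem 1.** *Let $m\ge2$ and $N=2^m-2$.*

*(a) If $f$ is not a threshold function, there is a prior with $e_k=1/4$ for all $k$.*

*(b) If $f$ is a threshold function, then $e_k^*=O(k^{-1/N})$. If it also depends on at least two bits, there is a prior with $e_k\ge ck^{-1/N}$ for all $k\geq1$.*

*(c) For $m=2$, $k\ge2$ and every threshold function,*
$$e_k^*\le\frac{n\sqrt{1+4\sigma^2}}{2\gamma^2\sqrt k}. \tag{7}$$
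*For the majority of an odd number $n\ge3$ of bits, $\gamma^2=1/n$ and $e_k^*\ge c(\sigma)\min\{1,n^2/\sqrt k\}$. Thus (7) is sharp there in both $n$ and $k$.*

**Remark 1.** If $m=2$ and $f$ depends on one bit, then $D_1\ge1/n$, and (4) gives exponential convergence. So the theorem determines the worst-case behavior of market (1) for every Boolean function. The upper bounds use only that the noise has mean zero and variance $\sigma^2$.

*Proof.* Part (a) is the argument of [6]. The two convex hulls meet, so there are distributions $\nu_b$ on $f^{-1}(b)$ with equal means. Under $P=(\nu_0+\nu_1)/2$ every bid equals $1/2$, and the belief never moves.

The upper bounds follow from (4), (6) and Theorem 7 of Appendix 2. For $m=2$ we have $\kappa=8\gamma^4/(n^2\beta)$, which gives (7).

For the lower bounds, suppose that all but $r$ bits are fixed, that $f=0$ when exactly $l$ of the free bits equal one, and that $f=1$ when exactly $l+1$ do. Let $P$ be uniform on each of these two layers, with mass $1/2$ on each.

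If $\mu_k$ is uniform on each layer, the $r$ slopes in (2) coincide, so $Y^{(1)}$ is a function of $f$. The price is then independent of $x$ given $f$, and $\mu_{k+1}$ is again uniform on each layer. In every round, (3) therefore gives
$$D_1=\frac{u}{nr\,\bar x(1-\bar x)},\qquad \bar x=\frac{l+\pi}{r}.$$
We use this in two cases.

* Let $f$ be a threshold function that depends on at least two bits. It depends on both free bits of some two-dimensional face. Otherwise all its mixed second differences would vanish and it would be affine, whereas an affine Boolean function depends on at most one bit. On that face $f$ is neither XOR nor its negation. Negating inputs or output does not affect the errors, so we may assume it is AND. With $r=2$ and $l=1$ we get $D_1=2\pi/(n(1+\pi))\le\pi$.
* For majority, take $r=n$ and $l=(n-1)/2$. Then $\bar x(1-\bar x)\ge2/9$, so $D_1\le9\pi/(2n^2)$. The hyperplanes containing the two layers are $1/\sqrt n$ apart, and so are the centroids of the layers. Hence $\gamma^2=1/n$.

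In both cases $D_1\le B\pi$, with $B=1$ and $B=9/(2n^2)$ respectively. Let $o=\pi/(1-\pi)$ be the public odds, so that $u\le\pi\le o$. Theorem 6(b) gives $D_{j+1}\le C\,o\,D_j^2$. By induction,
$$D_{m-1}^2\le CB^{2^{m-1}}o^N,$$
where $C$ depends only on $\sigma$ and $m$.

The odds are multiplied in each round by the likelihood ratio of the price. Applying Theorem 6(b) again,
$$\mathbb E_0\,o_{k+1}^{-N}\le o_k^{-N}\big(1+CD_{m-1}^2\big)\le o_k^{-N}+CB^{2^{m-1}}. \tag{8}$$
Since $o_0=1$, Markov's inequality shows that, given $f=0$, we have $o_k^{-N}\le2+CB^{2^{m-1}}k$ with probability at least $1/2$. Therefore
$$e_k=\mathbb E[\pi_k(1-f)]\ge\frac14\Big[1+\big(2+CB^{2^{m-1}}k\big)^{1/N}\Big]^{-1}.$$
This proves both lower bounds. ∎

### Real-valued securities

Now let the state $\omega$ range over any finite set. Trader $i$ observes $s_i(\omega)$ and bids her conditional expectation of a payoff $X(\omega)\in[0,1]$. The error is $e_k=\mathbb E\operatorname{Var}_{\mu_k}(X)$.

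Following [12], call $X$ *non-separable* if, for some prior and some number $\theta$, every $\mathbb E[X\mid s_i]$ equals $\theta$ almost surely while $X$ does not. Under such a prior the belief never moves. Otherwise $X$ is *separable*.

**Theorem 2.** *For $m=2$, every separable security satisfies $e_k^*=O(k^{-1/2})$.*

*Proof.* We start with a duality argument of the kind used in [12]. Let $\chi(\omega)$ be the vector of indicators $1\{s_i(\omega)=z\}$, over all $i$ and $z$. For each $\theta$, the convex hull of
$$\{\operatorname{sign}(X(\omega)-\theta)\chi(\omega):X(\omega)\ne\theta\}$$
avoids the origin. Otherwise, dividing the convex weights by $|X(\omega)-\theta|$ and normalizing would give a prior witnessing non-separability. Only finitely many such sets occur, so all their hulls are at distance at least some $\gamma_X>0$ from the origin.

Fix a round and put $\theta=\mathbb E_\mu X$ and $U=\operatorname{Var}_\mu X$. Then
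$$n\operatorname{Cov}(X,Y^{(1)})=\sum_i\operatorname{Var}\mathbb E[X\mid s_i]\ge\big\|\mathbb E[(X-\theta)\chi]\big\|_2^2\ge\gamma_X^2\big(\mathbb E|X-\theta|\big)^2\ge\gamma_X^2U^2.$$
For values $a<b$ of $X$ with positive probabilities $\pi_a,\pi_b$, put $D_{ab}=\mathbb E[Y^{(1)}\mid X=b]-\mathbb E[Y^{(1)}\mid X=a]$. We have
$$\operatorname{Cov}(X,Y^{(1)})=\sum_{a<b}\pi_a\pi_b(b-a)D_{ab},\qquad U=\sum_{a<b}\pi_a\pi_b(b-a)^2.$$
So some pair has $\pi_a\pi_bD_{ab}\ge cU^2$, while every pair has $\pi_a\pi_b\le CU$. That pair satisfies $\sqrt{\pi_a\pi_b}\,D_{ab}^2\ge cU^{5/2}$.

Let $g_a$ be the density of the price given $X=a$. In expectation, one round multiplies $\sqrt{\pi_a\pi_b}$ by $\int\sqrt{g_ag_b}$, which is at most $1-D_{ab}^2/(2\beta)$ by Theorem 6(a). Hence $S=\sum_{a<b}\sqrt{\pi_a\pi_b}$ satisfies
$$\mathbb ES_{k+1}\le\mathbb ES_k-c\,\mathbb EU_k^{5/2},\qquad c\sqrt U\le S\le C\sqrt U.$$
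The constants do not depend on the prior. The last assertion of Theorem 7 completes the proof. ∎

## III. Many Traders and Generic Priors

In this section $m=2$. By (2), the price is nearly uninformative when the covariance vector $\rho$ is small. A small initial $\rho$ does not by itself imply slow learning, because $\rho$ might grow geometrically. Theorem 8 of Appendix 3 rules this out when $u_0$ is small compared with $\sigma$. We draw two consequences.

Let $T(f,\varepsilon)$ be the least $k$ with $e_k^*\le\varepsilon$.

**Theorem 3.** *There is an $\varepsilon_0(\sigma)>0$ such that the following holds for each fixed $\varepsilon\in(0,\varepsilon_0)$. The maximum of $T(f,\varepsilon)$ over threshold functions of $n$ bits is $n^{\Theta(n)}$. For the carry bit of the sum of two $r$-bit numbers, $T(f,\varepsilon)=2^{\Theta(r)}$.*

*Proof.* If $f$ has an integer weight vector $a$, then $\gamma\ge1/\|a\|_2$. Every threshold function has integer weights of size $n^{O(n)}$ [11], and the carry bit has weights at most $2^r$. So (7) gives both upper bounds.

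For the lower bounds, suppose that $\nu_0,\nu_1$ are distributions on $f^{-1}(0),f^{-1}(1)$ whose means lie in $[1/4,3/4]^n$ and differ by at most $d$ in each coordinate. Take
$$P=\pi_0\nu_1+(1-\pi_0)\nu_0,\qquad \pi_0=\min\{1/2,\;3\bar\lambda\sigma/32\},$$
where $\bar\lambda$ is the absolute constant of Theorem 8. Part (a) of that theorem, with $v=3/16$, gives $e_k\ge u_0/4=:\varepsilon_0$ for all $k\le c(\sigma)d^{-1/4}/n$. It remains to construct such pairs with small $d$.

*The carry bit.* After negating one summand, the function is $1\{\sum_j2^j(y_j-y_j')>0\}$. Let $r\ge2$. To draw from $\nu_1$, choose $i\in\{1,\dots,r\}$ with probability $2^{-i}/(1-2^{-r})$. Set $(y_i,y_i')=(1,0)$ and $(y_j,y_j')=(0,1)$ for $j<i$. For $j>i$, let $y_j=y_j'$ be a fair bit. The weighted sum equals $2$, and for every $j$,
$$\mathbb E(y_j+y_j')=1,\qquad \mathbb E(y_j-y_j')=\frac{2^{-j}-\sum_{i=j+1}^r2^{-i}}{1-2^{-r}}=\frac1{2^r-1}.$$
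Obtain $\nu_0$ by exchanging $y$ and $y'$. This pair has $d=1/(2^r-1)$.

*The worst case.* Håstad [8] proved that, for $r$ a large power of two, there is a threshold function $F$ of $r$ bits for which every integer realization has a weight of size $r^{\Omega(r)}$. Multiplying the best unit normal by $r/\gamma(F)$ and rounding gives an integer realization. Therefore $\gamma(F)=r^{-\Omega(r)}$. Choose distributions $\nu_b^F$ on $F^{-1}(b)$ whose means are $\gamma(F)$ apart.

These means may lie near the boundary of the cube, so we enlarge $F$. Choose $a\in\mathbb R^{r+1}$ with $a\cdot(1,z)\ge1$ when $F(z)=1$ and $a\cdot(1,z)\le-1$ when $F(z)=0$. For $y,y'\in\{0,1\}^{r+1}$ and $t\in\{0,1\}$, define
$$f(y,y',t)=1\{a\cdot(y-y')+t\ge1/2\}.$$
Let $\nu_b$ be the equal mixture of two distributions:

* $y=(1,z)$ with $z\sim\nu_b^F$, $y'=0$ and $t=1-b$;
* $y=y'$ uniform and $t=b$.

Both are supported on $f^{-1}(b)$. All coordinate means of $\nu_b$ lie in $[1/4,3/4]$, and the means of $\nu_0$ and $\nu_1$ differ by at most $\gamma(F)$. Given $n$, take the largest power of two $r$ with $2r+3\le n$, and give the remaining traders independent fair bits. Then $d=n^{-\Omega(n)}$. ∎

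**Remark 2.** This also answers the finite-precision form of the question in [6]. Suppose the price is $Y^{(1)}$ rounded to the nearest multiple of $2^{-q}$, with no noise. The support of the belief shrinks until the rounded price is constant on it. At that point either $u=0$ or $D_1\le2^{-q}$, so (3) gives $u\le n2^{-q}/(4\gamma^2)$. Conversely, take the last pair constructed above with $\pi_0=1/2$. By (2), $|Y^{(1)}-1/2|\le n^{-\Omega(n)}$, so nothing is learned unless $q=\Omega(n\log n)$. Thus, for a fixed error below $1/4$, the worst threshold function requires $\Theta(n\log n)$ bits of price precision.

We turn to functions that are not threshold functions. With exact prices their failure is exceptional, as is familiar from [7]. Indeed, let $f(x)=1$ and $f(x')=0$. In the first round, $Y^{(1)}(x)-Y^{(1)}(x')$ is a rational function of $P$. It has a positive limit as $P$ tends to the uniform law on $\{x,x'\}$, so it vanishes only on a null set. Hence, for every $f$ and almost every prior, the first exact price determines $f$. Noise destroys this property.

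**Theorem 4.** *Suppose there are distributions on $f^{-1}(0)$ and $f^{-1}(1)$ with equal means and with covariance matrices $\Sigma_0,\Sigma_1$ such that $\Sigma_1-\Sigma_0$ is invertible. Then, for every $\sigma>0$, there is a nonempty open set of priors under which the market does not compute $f$.*

*For $n\ge2$, the hypothesis holds for parity, and for all but a fraction at most $\binom n2(15/16)^{2^{n-2}}$ of the Boolean functions of $n$ bits.*

*Proof.* Mix the two distributions with weights $1-\pi_0$ and $\pi_0$. At this prior $\rho=0$, and the matrix $K$ of Appendix 3 equals $u_0(\Sigma_1-\Sigma_0)$. The variances $v_i$ do not depend on $\pi_0$. They are positive, since $K$ has no zero row.

Put $v=\frac12\min_iv_i$ and choose $\pi_0$ with $0<u_0<\bar\lambda\sigma v/2$. On a small enough neighborhood of this prior, the hypotheses of Theorem 8 hold, the eigenvalues of $A$ stay away from zero, and $\rho$ is as small as we wish. Theorem 8(b) then gives $e_k\ge u_0/4$ for all $k$.

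For the second assertion, suppose that each pair $i<j$ has a two-dimensional face with free bits $i,j$ on which $f=x_i\oplus x_j$. On this face, take the uniform law on the two points with $f=b$, for $b=0,1$. These two laws have equal means. Their second moments differ only in the entries $(i,j)$ and $(j,i)$, each by $-1/2$. Averaging over all pairs makes $\Sigma_1-\Sigma_0$ a nonzero multiple of $\mathbf 1\mathbf 1^\top-I$, which is invertible.

Parity has such faces. For a uniformly random function and a fixed pair, each of the $2^{n-2}$ disjoint faces qualifies independently with probability $1/16$. A union bound over pairs finishes the proof. ∎

We do not determine the generic behavior of the non-threshold functions that fail this hypothesis.

## IV. Recovering an Exponential Convergence Rate

The polynomial rate comes from the factors $u$ in (3) and (5). Following the remedy of [9], we weaken the prior at every stage except the last. Fix $\delta\in[0,1]$, and let the traders and brokers use
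$$\tilde\mu_k=\tilde\pi_k\,\mu_k(\cdot\mid f=1)+(1-\tilde\pi_k)\,\mu_k(\cdot\mid f=0),\qquad \frac{\tilde\pi_k}{1-\tilde\pi_k}=\Big(\frac{\pi_k}{1-\pi_k}\Big)^{1-\delta}.$$
The public belief $\mu_k$ remains the true posterior, computed with knowledge of this rule.

**Theorem 5.** *Let $f$ be a threshold function that depends on at least two bits, and let $N,\kappa$ be as in (6). If $\delta<1$, then*
$$e_k^*=\Theta\big(k^{-1/((1-\delta)N)}\big).$$
*If $\delta=1$, then $e_k^*\le\frac14\exp(-4^{-N}\kappa k)$. No rule for forming reports in $[0,1]$ gives faster than exponential decay.*

*Proof.* The re-weighing does not change the laws of $x$ given $f$. Therefore (3), (5) and (6) hold with $u$ replaced by
$$\tilde u=\tilde\pi(1-\tilde\pi)=\frac{u^{1-\delta}}{\big(\pi^{1-\delta}+(1-\pi)^{1-\delta}\big)^2}\ge\frac{u^{1-\delta}}4.$$
Inequality (4) concerns the public update and is unchanged. Thus
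$$\mathbb E\big[\sqrt{u_{k+1}}\mid p_1,\dots,p_k\big]\le\sqrt{u_k}\,\big(1-4^{-N}\kappa\,u_k^{(1-\delta)N}\big).$$
For $\delta<1$, apply Theorem 7. For $\delta=1$, iterate and use $u_k\le\sqrt{u_k}/2$ and $\sqrt{u_0}\le1/2$.

For the lower bound when $\delta<1$, use the two-layer prior from Theorem 1. Now $\tilde u\le\tilde\pi\le o^{1-\delta}$, so $D_{m-1}^2\le Co^{(1-\delta)N}$. Inequality (8) and the argument after it hold with $(1-\delta)N$ in place of $N$.

Finally, let $\varphi$ be the noise density. Under any reporting rule, both conditional densities of the price are at least $\min_{y\in[0,1]}\varphi(z-y)$. Let $b_\sigma>0$ be the integral of this function. The identity in Theorem 6(a) gives $\mathbb E\sqrt{u_k}\ge\sqrt{u_0}\,b_\sigma^k$, and hence $e_k\ge u_0b_\sigma^{2k}$. ∎

**Remark 3.** At $\delta=1$, a trader ignores the public odds on $f$ but keeps what the prices have revealed about $x$ within each class. The rule is prescribed, and we make no claim about the incentive to follow it.

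## Appendix 1: One Noisy Report

Let $f\in\{0,1\}$ have mean $\pi\in(0,1)$, and put $u=\pi(1-\pi)$. Let $Y\in[0,1]$ be a random variable, and let $Z=Y+w$ with independent noise $w\sim\mathcal N(0,\sigma^2)$. Write $g_b$ for the density of $Z$ given $f=b$, and define
$$Y'=\Pr(f=1\mid Z),\qquad L=\frac{g_1(Z)}{g_0(Z)},\qquad H^2=\int(\sqrt{g_1}-\sqrt{g_0})^2.$$
Put $D=\mathbb E_1Y-\mathbb E_0Y$ and $D'=\mathbb E_1Y'-\mathbb E_0Y'$. Part (a) below collects standard properties of the Hellinger distance.

**Theorem 6.** *(a) We have $H^2\ge D^2/\beta$, $\;D'\ge uH^2$, and $\mathbb E\sqrt{Y'(1-Y')}=\sqrt u\,(1-H^2/2)$.*

*(b) Suppose that $Y$ is a function of $f$, or that $Y=\Pr(f=1\mid Y)$. Then, for each $N>0$, we have $D'\le CuD^2$ and $\mathbb E_0L^{-N}\le1+CD^2$, where $C$ depends only on $\sigma$ and $N$.*

*Proof.* (a) Since $D=\int(z-\frac12)(g_1-g_0)$, Cauchy–Schwarz gives
$$D^2\le H^2\cdot2\int(z-\tfrac12)^2(g_0+g_1)\le\beta H^2.$$
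Let $g=\pi g_1+(1-\pi)g_0$. Then $Y'-\pi=u(g_1-g_0)/g$, so
$$D'=u\int\frac{(g_1-g_0)^2}{g}. \tag{9}$$
This is at least $uH^2$, because $g\le(\sqrt{g_0}+\sqrt{g_1})^2$. Finally, $\mathbb E\sqrt{Y'(1-Y')}=\sqrt u\int\sqrt{g_0g_1}=\sqrt u\,(1-H^2/2)$.

(b) Put $M(z)=\max_{y\in[0,1]}|\varphi'(z-y)|$ and $\underline\varphi(z)=\min_{y\in[0,1]}\varphi(z-y)$. We claim that $|g_1-g_0|\le|D|M$. If $Y$ is a function of $f$, this is the mean value theorem. In the other case $\mathbb EY=\pi$ and $\operatorname{Var}Y=uD$, and the claim follows from
$$g_1(z)-g_0(z)=\frac1u\,\mathbb E\big[(Y-\pi)\big(\varphi(z-Y)-\varphi(z-\pi)\big)\big].$$

The densities $g_0,g_1,g$ are all at least $\underline\varphi$, and $G=M/\underline\varphi$ satisfies $G(z)\le Ce^{C|z|}$. So (9) gives $D'\le uD^2\int MG\le CuD^2$.

We also have $|L-1|\le|D|G$ and $L^{-1}\le1+G$. Taylor's theorem yields
$$L^{-N}\le1-N(L-1)+\tfrac12N(N+1)D^2G^2(1+G)^{N+2}.$$
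Now take expectations, using $\mathbb E_0L=1$ and the Gaussian tails of $Z$. ∎

## Appendix 2: A Stochastic Riccati Inequality

The following result replaces the deterministic recursion analyzed in [9].

**Theorem 7.** *Let $(u_k)$ be a supermartingale with values in $[0,1]$, and let $N,\kappa>0$. Suppose that*
$$\mathbb E[\sqrt{u_{k+1}}\mid\mathcal F_k]\le\sqrt{u_k}\,(1-\kappa u_k^N).$$
*Then $\mathbb Eu_k\le C_N(\kappa k)^{-1/N}$ for $k\ge2$, with $C_2=\sqrt{3/2}$.*

*The bound $\mathbb Eu_k=O(k^{-1/2})$ also holds if, instead, some sequence satisfies $c\,\mathbb E\sqrt{u_k}\le h_k\le C\,\mathbb E\sqrt{u_k}$ and $h_{k+1}\le h_k-c\,\mathbb Eu_k^{5/2}$.*

*Proof.* Put $\alpha=\max\{1/2,1-N\}$ and $b=2(1-\alpha)\in(0,1]$. Since $u^\alpha=(\sqrt u)^bu^{1-b}$, Hölder's inequality gives
$$\mathbb E[u_{k+1}^\alpha\mid\mathcal F_k]\le u_k^\alpha(1-\kappa u_k^N)^b\le u_k^\alpha-b\kappa u_k^{\alpha+N}.$$
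With $h_k=\mathbb Eu_k^\alpha$ and $y_k=\mathbb Eu_k^{\alpha+N}$, this and Jensen's inequality yield
$$h_{k+1}\le h_k-b\kappa y_k,\qquad y_k\ge h_k^{1+N/\alpha}. \tag{10}$$
As long as $h_{k+1}>0$, convexity of $h\mapsto h^{-N/\alpha}$ gives $h_{k+1}^{-N/\alpha}\ge h_k^{-N/\alpha}+Nb\kappa/\alpha$. Hence $h_k\le(Nb\kappa k/\alpha)^{-\alpha/N}$.

Let $l=\lfloor k/2\rfloor\ge k/3$. Summing (10) shows that some $j\in[l,2l)$ has $y_j\le h_l/(b\kappa l)$. Apply Hölder's inequality with $t=(1-\alpha)/N\in(0,1]$:
$$\mathbb Eu_k\le\mathbb Eu_j\le h_j^{1-t}y_j^t\le h_l(b\kappa l)^{-t}\le(\alpha/N)^{\alpha/N}(b\kappa k/3)^{-1/N}.$$

For the last assertion, take $N=2$ and $\alpha=1/2$. Both inequalities in (10) and the last use of Hölder's inequality then hold up to constant factors, so the same computation applies. ∎

## Appendix 3: Stability of Uninformative Beliefs

Let $m=2$, and let $\|\cdot\|$ denote the maximum norm. For a belief $\mu$ with all $v_i>0$, define
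$$K_{ij}=\mathbb E_\mu[(f-\pi)(x_i-\bar x_i)(x_j-\bar x_j)],\qquad V=\operatorname{diag}(v_i),\qquad A(\mu)=\frac{KV^{-1}}{n\sigma}.$$
We will show that, to first order, each round multiplies $\rho$ by $I+\xi A$ with $\xi$ standard normal. Smith and Sørensen [13] used mean-one random multipliers in this way to prove the stability of confounded learning. Here the symmetry of $K$ makes the eigenvalues real, which lets the argument work in every dimension.

**Theorem 8.** *There is an absolute constant $\bar\lambda>0$ with the following property. Let $v>0$, and let the prior $P$ satisfy $v_i\ge v$ for all $i$ and $0<u_0\le\bar\lambda\sigma v/2$. Write $\rho(P)$ for its covariance vector.*

*(a) We have $e_T\ge u_0/4$ for all $T\le c(\sigma,v)\|\rho(P)\|^{-1/4}/n$.*

*(b) If every eigenvalue of $A(P)$ has modulus at least $\lambda>0$, and $\|\rho(P)\|\le c(\sigma,v,n,\lambda)$, then $e_T\ge u_0/4$ for all $T$.*

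*Proof.* In this proof $\rho_k$ denotes the covariance vector of $\mu_k$. Constants depend only on $\sigma$ and $v$.

*Change of measure.* Let $\ell_k(x)=(Y^{(1)}(x)-\pi_k)/\sigma$, computed from (2) at $\mu_k$, and let $\xi_{k+1}=(p_{k+1}-\pi_k)/\sigma$. Given $x$ and the past, $\xi_{k+1}\sim\mathcal N(\ell_k(x),1)$. Bayes' rule reads
$$\mu_{k+1}\propto\mu_ke^{\zeta_{k+1}},\qquad \zeta_{k+1}=\xi_{k+1}\ell_k-\ell_k^2/2.$$
Let $Q$ be the law under which the $\xi_k$ are independent standard normals. The true law of $(\xi_1,\dots,\xi_T)$ has density $\sum_xP(x)\exp\sum_{k\le T}\zeta_k(x)$ with respect to $Q$.

Fix $\eta\in(0,1/10]$. Let $\tau$ be the first $k\ge0$ at which $\|\rho_k\|>\eta$ or $\sum_{j\le k}\|\zeta_j\|>\eta$. For $k<\tau$ we have $e^{-2\eta}P\le\mu_k\le e^{2\eta}P$. Consequently $u_k\ge e^{-4\eta}u_0$, and all bit variances are at least $v/2$. On $\{\tau>T\}$ the density above is at least $e^{-\eta}$. Since $e^{-5\eta}\ge1/2$,
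$$e_T\ge\tfrac12u_0\,Q(\tau>T). \tag{11}$$

*Linearization.* Let $k<\tau$. By (2),
$$\|\ell_k\|\le C\|\rho_k\|,\qquad \|\zeta_{k+1}\|\le C(1+|\xi_{k+1}|)\|\rho_k\|. \tag{12}$$
Consider the beliefs proportional to $\mu_ke^{t\zeta_{k+1}}$ for $0\le t\le1$. The first derivative in $t$ of $\operatorname{Cov}(f,x_i)$ is the joint cumulant of $(f,x_i,\zeta_{k+1})$. At $t=0$ it equals
$$\xi_{k+1}\big(A(\mu_k)\rho_k\big)_i+O(\|\ell_k\|^2).$$
The second derivative is the joint cumulant of $(f,x_i,\zeta_{k+1},\zeta_{k+1})$, which is $O(\|\zeta_{k+1}\|^2)$ uniformly in $t$.

The total variation distance between $\mu_k$ and $P$ is $O(\eta)$, so the entries of $A(\mu_k)-A(P)$ are $O(\eta/n)$. Together with $\|\rho_k\|\le\eta$, this gives
$$\rho_{k+1}=\big(I+\xi_{k+1}A(P)\big)\rho_k+r_{k+1},\qquad \|r_{k+1}\|\le C\eta(1+\xi_{k+1}^2)\|\rho_k\|. \tag{13}$$

*A potential.* Evaluate $K$ and $V$ at $P$. Choose an orthogonal matrix $W$ with
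$$\frac{V^{-1/2}KV^{-1/2}}{n\sigma}=W\operatorname{diag}(\lambda_j)W^\top.$$
The $\lambda_j$ are the eigenvalues of $A(P)$. Since $|K_{ij}|\le\mathbb E|f-\pi_0|=2u_0$, a row-sum bound gives $|\lambda_j|\le2u_0/(\sigma v)\le\bar\lambda$.

There is an absolute constant $C_0$ such that, for all real $y$,
$$|1+y|^{1/2}\le1+\frac y2-\frac{y^2}8+\frac{y^3}{16}+C_0y^4.$$
This is Taylor's theorem for $|y|\le1/2$, and the last term dominates elsewhere. We can therefore fix $\bar\lambda\le1$ so that a standard normal $\xi$ satisfies
$$\mathbb E|1+s\xi|^{1/2}\le1-s^2/16\qquad\text{for }|s|\le\bar\lambda. \tag{14}$$

Define $\Phi(\rho)=\sum_j|(W^\top V^{-1/2}\rho)_j|^{1/2}$. This function is subadditive, and
$$\|\rho\|^{1/2}\le\Phi(\rho)\le nv^{-1/4}\|\rho\|^{1/2}.$$
The linear part of (13) multiplies the $j$-th coordinate of $W^\top V^{-1/2}\rho_k$ by $1+\lambda_j\xi_{k+1}$. Hence, on $\{k<\tau\}$, (13) and (14) give
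$$\mathbb E_Q[\Phi(\rho_{k+1})\mid\xi_1,\dots,\xi_k]\le\theta\,\Phi(\rho_k),\qquad \theta=1-\tfrac1{16}\min_j\lambda_j^2+C_1n\sqrt\eta,$$
where we may take $C_1\ge4$. By induction, $\mathbb E_Q[\Phi(\rho_k)1\{k\le\tau\}]\le\theta^k\Phi(\rho_0)$.

*Conclusion.* If $\tau\le T$, then
$$\sqrt\eta<\|\rho_\tau\|^{1/2}+\sum_{k<\tau}\|\zeta_{k+1}\|^{1/2}.$$
By (12), the right side is at most $C\sum_{k=0}^T(1+|\xi_{k+1}|)^{1/2}\Phi(\rho_k)1\{k\le\tau\}$. Markov's inequality gives
$$Q(\tau\le T)\le Cn\Big(\frac{\|\rho_0\|}{\eta}\Big)^{1/2}\sum_{k=0}^T\theta^k. \tag{15}$$

For (a), the case $T=0$ is trivial. For $T\ge1$, take $\sqrt\eta=1/(C_1nT)$. Then $\theta\le1+1/T$, so (15) is at most $Cn^2T^2\|\rho_0\|^{1/2}$. This is at most $1/2$ in the stated range.

For (b), take $\sqrt\eta=\lambda^2/(32C_1n)$. Then $\theta\le1-\lambda^2/32$, and the sum in (15) is at most $32/\lambda^2$ for every $T$. So (15) is at most $1/2$ once $\|\rho_0\|$ is small enough.

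In both cases (11) gives $e_T\ge u_0/4$. ∎
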